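# Tight Batch-Size Dependence for Combinatorial Semi-Bandits with Independent Arms via Optimal Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the $m$ arms of a combinatorial semi-bandit are independent, the batch size $K$ can be removed from the coefficient of $\log T$ in the regret. A second term remains, which is bounded by a squared Gaussian width and drives the minimax bounds. We ask whether an adaptive learner must pay this term on a *given* action set, and we trace the question to the cost of estimating an optimal value.

First, we prove that for **every** family $\mathcal A\subseteq\{0,1\}^d$ with Gaussian width $w(\mathcal A)$, the minimax error of estimating $\max_{a\in\mathcal A}\langle a,\theta\rangle$ from $N$ Gaussian samples is $w(\mathcal A)/\sqrt N$, up to a factor $d^{o(1)}$. The proof is a moment matching method that needs no product structure or symmetry. Second, we derive a regret lower bound against all adaptive learners, with no action removed from the action set. It is tight up to subpolynomial factors for grid routing, cascading routing on the grid, clique selection, and every union of families with group feedback. Third, we show that the width bound can be beaten when the learner can concentrate its observations. For choosing $K$ arms from one of several large groups, the minimax regret is $\tilde\Theta(K^{1/4}\sqrt{mT})$, whereas the width bound gives $\sqrt{mKT}$.

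## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly selects $K$ of $m$ base arms, subject to a constraint, and observes the outcomes of the arms it triggers [10]. For linear rewards the worst-case regret is $\tilde\Theta(\sqrt{mKT})$ [17]. The batch size $K$ can be large, so it is important to know when this dependence is real.

Independence of the arms is known to help [13]. Liu et al. [22] show that, for rewards with variance modulated smoothness coefficient $B_v$ and minimum gap $\Delta_{\min}$, their SESCB algorithm has a $\log T$ term with no further dependence on $K$. The batch size survives in an additive term $B_v^2mK/\Delta_{\min}$. For linear rewards, Wagenmaker et al. [28] bound the corresponding term by a squared Gaussian width. Such terms are of lower order for a fixed gap, but they dominate at the gaps that determine the minimax regret.

It is not clear that they are necessary. They pay for estimating all actions at once, and a learner does not need to do that. To discard a region of the action set, it only needs the *value* of the best action there. In the Euclidean ball of dimension $d$, estimating this value takes a factor $\sqrt d$ fewer samples than finding the optimizer. We show that no polynomial shortcut of this kind exists for any 0/1 family when its coordinates are sampled equally often.

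**Our Contributions.**

1. We determine the minimax rate of optimal value estimation for every 0/1 family, up to a subpolynomial factor (Theorem 1).
2. We turn this into a regret lower bound for a fixed action set with independent arms, for linear and cascading rewards (Theorem 2). It settles several standard problems (Theorem 4).
3. We give a subsampling algorithm that beats the width bound by a factor $K^{1/4}$ on a natural action set, and we prove it optimal (Theorem 3).

**Table 1.** Minimax regret with independent arms, up to factors $m^{o(1)}\,\mathrm{polylog}\,T$, in the parameter ranges of the theorems.

| Action set | Reward and feedback | Known upper bound | Minimax regret |
|---|---|---|---|
| Any families $\mathcal A_1,\dots,\mathcal A_M$ on disjoint groups | linear, group feedback | | $\sqrt{T\sum_j w(\mathcal A_j)^2}$ |
| Paths in a grid | linear, semi-bandit | $\sqrt{mKT}$ [17] | $\sqrt{mKT}$ |
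| Paths in a grid | conjunctive cascading | $\sqrt{mT}$ [22] | $\sqrt{mT}$ |
| Cliques in a complete graph | linear, semi-bandit | $K^{1/4}\sqrt{mT}$ [28] | $K^{1/4}\sqrt{mT}$ |
| $K$ arms from one large group | linear, semi-bandit | $\sqrt{mKT}$ [17, 28] | $K^{1/4}\sqrt{mT}$ |

**Related Work.** The CMAB lower bounds of Kveton et al. [17] and Merlis and Mannor [24] use correlated arms and action sets built for the proof. With independent arms, tight bounds are known for products of ordinary bandits [5] and for cardinality constraints [19, 27].

Gaussian width lower bounds were proved for non-adaptive sampling by Katz-Samuels et al. [15] and Maiti et al. [23]. The latter work is the closest to ours on the bandit side. For pure exploration in linear bandits, it treats adaptive learners on several specific sets, and it obtains a polynomial gain from adaptivity by estimating Euclidean norms.

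In statistics, Lepski, Nemirovski and Spokoiny [20] and Cai and Low [9] showed that the $\ell_1$ norm cannot be estimated much better than by plug-in. This corresponds to $\mathcal A=\{0,1\}^d$. Sparse versions appear in [12]. These arguments match the moments of a scalar prior and apply it to each coordinate independently. Addario-Berry et al. [2] study general 0/1 families, but for testing against a zero mean, which can be much easier. We know of no earlier matching bound for value estimation over general families. The sources of our tools are credited where they are used.

## 2 Problem Settings

An instance has base arms $[m]$ and an action set $\mathcal S$ of $K$-element subsets of $[m]$. We identify sets with their indicator vectors. In round $t$ the learner selects $S_t\in\mathcal S$, and a fresh outcome vector is drawn.

**Condition 1 (Independent base arms).** The outcomes are independent Bernoulli variables with unknown mean vector $\mu\in[0,1]^m$.

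We assume Condition 1 throughout and consider three reward functions.

- The *linear* reward is $r(S;\mu)=\sum_{i\in S}\mu_i$. All arms of $S$ are observed.
- The *conjunctive cascading* reward [18] is $\prod_{i\in S}\mu_i$. The arms of $S$ are triggered one by one until the first outcome 0.
- The *disjunctive cascading* reward is $1-\prod_{i\in S}(1-\mu_i)$. The arms are triggered until the first outcome 1.

The minimax regret is
$$\mathrm{Reg}^*(T)=\inf_{\text{learner}}\ \sup_\mu\ \mathbb E\sum_{t=1}^T\Big(\max_{S\in\mathcal S}r(S;\mu)-r(S_t;\mu)\Big).$$

We write $g$ for a standard Gaussian vector independent of everything else. For $\mathcal A\subseteq\{0,1\}^d$, the *optimal value* and the *Gaussian width* are
$$V(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle,\qquad w(\mathcal A)=\mathbb E\max_{a\in\mathcal A\cup\{0\}}\langle a,g\rangle .$$

The letters $c$ and $C$ denote positive absolute constants, and $\tilde O$ hides polylogarithmic factors in $mT$. For a sufficiently large $C$, put
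$$Q(d)=\exp\Big(C\sqrt{\log(16d)\,\log\log(16d)}\Big)=d^{o(1)}.$$

## 3 Lower Bounds via Optimal Value Estimation

### 3.1 Estimating the Optimal Value of an Arbitrary 0/1 Family

**Theorem 1.** *Let $\mathcal A\subseteq\{0,1\}^d$ be nonempty. For estimators based on $N$ independent samples from $\mathcal N(\theta,I_d)$,*
$$\frac{w(\mathcal A)}{5\,Q(d)\sqrt N}\ \le\ \inf_{\hat V}\ \sup_{\theta\in\mathbb R^d}\ \mathbb E\,|\hat V-V(\theta)|\ \le\ \frac{2\,w(\mathcal A)}{\sqrt N}.$$

**Remark 1 (Estimation versus optimization).** The empirical maximizer is within $w(\mathcal A)/\sqrt N$ of optimal in expectation. So, up to a factor $d^{o(1)}$, any number of samples that suffices for the value also suffices for finding a solution of that accuracy. This covers matchings, spanning trees, cuts, tours and codes alike.

**Remark 2 (The 0/1 structure is needed).** The Euclidean unit ball has width of order $\sqrt d$. Its optimal value $\|\theta\|_2$ can be estimated with error $O(d^{1/4}/\sqrt N)$ from a chi-square statistic.

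*Proof ideas.* We draw $A_0,\dots,A_L$ independently from a distribution on $\mathcal A$ and take $\theta$ proportional to $\sum_j c_j(A_j-\frac12\mathbf 1)$.

If $c_0>\sum_{j\ge1}|c_j|$, then $\theta$ is positive exactly on $A_0$. Hence $A_0$ is optimal whatever else $\mathcal A$ contains. We move the coefficients so that $c_0$ grows while their first $L$ power sums stay fixed. This raises the optimal value and preserves all cumulant tensors of $\theta$ up to order $L$.

Matching moments alone does not make two high-dimensional laws close. We show that it does here, provided a noisy copy of $A_0$ satisfies a Poincaré inequality. Finally, we show that every family carries such a distribution at the right noise level, by maximizing entropy minus twice the mutual information with the noisy copy. See Appendix A. ∎

### 3.2 Regret Lower Bound

**Condition 2 (Split).** There are a set $Z\subseteq[m]$ of *blocked* arms and disjoint *groups* $B_1,\dots,B_M\subseteq[m]\setminus Z$, with $M\ge2$, such that:

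- every action that avoids $Z$ meets at most one group;
- every group is met by some action that avoids $Z$.

Given a split, we write
$$\mathcal A_j=\{S\cap B_j: S\in\mathcal S,\ S\cap Z=\emptyset\},\qquad d=\max_j|B_j|,\qquad W^2=\sum_{j=1}^M w(\mathcal A_j)^2 .$$
Under *group feedback*, the learner sees the outcomes of $S_t$ and of every group that $S_t$ meets. This reveals at least as much as semi-bandit or cascading feedback.

**Theorem 2.** *Suppose Condition 2 holds and $T\ge(2m)^C$.*

*(1) Even with group feedback,*
$$\mathrm{Reg}^*(T)\ge\frac{c\,W\sqrt T}{Q(d)}\ \text{ for the linear reward},\qquad \mathrm{Reg}^*(T)\ge\frac{c\,W\sqrt{T/K}}{Q(d)}\ \text{ for both cascading rewards}.$$

*(2) Suppose also that $Z=\emptyset$ and that every action lies inside a group. For the linear reward with group feedback, $\mathrm{Reg}^*(T)=O\big(W\sqrt{T\log(mT)}\big)$.*

**Remark 3 (Intuition for Condition 2).** A split is a device of the proof. The learner keeps the whole of $\mathcal S$, and the blocked arms simply receive low means. The families $\mathcal A_j$ are arbitrary.

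**Remark 4 (Why planting one action is not enough).** Suppose one action in a group of $O(K)$ arms is raised by $\Delta$ above a flat background. The sum of the group's outcomes detects this after $O(K/\Delta^2)$ visits. Our instances require about $w(\mathcal A_j)^2/\Delta^2$ visits, which can be $K$ times more.

*Proof ideas.* One reference group has a known value. Each other group receives the low prior from Theorem 1, except that one may receive the high prior. The learner must either visit every group often enough to tell the two priors apart, or miss the high group. See Appendix B. ∎

## 4 Algorithm and Analysis for Large Groups

With semi-bandit feedback, the learner sees only $K$ arms of a large group per round, but it can choose which ones. We now show that this choice gives a polynomial gain over the width bound.

There are $M$ groups of $d\ge K^2$ arms each, so $m=Md$. An action consists of any $K$ arms from a single group, and the reward is linear. For example, a recommender picks a category and shows $K$ of its items.

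**SVE Algorithm.** Within a group, the algorithm keeps a set $P$ of accepted arms, a set $U$ of undecided arms, and an interval $[b,b+s]$ containing the undecided means. We write $k=K-|P|$. Initially $P=\emptyset$, $U$ is the whole group, and $(b,s)=(0,1)$.

Let $\Lambda=\log(mT)$. To *measure* $U'\subseteq U$ *to accuracy* $x$, play $P$ together with $k$ arms of $U$ at a time, until each arm of $U'$ has $\lceil C\Lambda/x^2\rceil$ fresh outcomes. Let $\hat\mu_i$ be their average.

---

**Algorithm 1** SVE: Subsampled Value Elimination

**Main loop.** Let $\varepsilon_0=(m\sqrt K/T)^{1/2}$.

1. For $\varepsilon=K,K/2,K/4,\dots$, while $\varepsilon\ge\varepsilon_0$: call Value$(\varepsilon/(C\Lambda^2))$ on each surviving group, and discard the groups whose estimate is more than $2\varepsilon$ below the largest.
2. In any surviving group, start from the initial state and call Refine until round $T$.

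**Refine.**

1. Measure $U$ to accuracy $s/16$. Let $\hat\tau$ be the $k$-th largest estimate.
2. Move the arms with $\hat\mu_i>\hat\tau+s/8$ to $P$, and drop those with $\hat\mu_i<\hat\tau-s/8$.
3. Set $(b,s)\leftarrow(\hat\tau-s/4,\ s/2)$.

**Value$(\Delta)$.**

1. From the initial state, call Refine while $s\sqrt k>\Delta$.
2. Let $s_l=2^{-l}s$, let $J$ be the least $l\ge0$ with $ks_l\le\Delta$, and let $f_l=ks_{l-1}^2/\Delta^2$. For each $i\in U$, draw $u_i$ uniformly from $[0,1]$ and set $y_{i,0}=b$.
3. For $l=1,\dots,J$: measure $\{i\in U:u_i\le f_l\}$ to accuracy $s_l/2$. For these arms set $y_{i,l}=\max\{y_{i,l-1},\ \hat\mu_i-s_l/2\}$.
4. Define
$$Z_i(z)=\sum_{l\le J:\ u_i\le f_l}\frac{(y_{i,l}-z)_+-(y_{i,l-1}-z)_+}{f_l}.$$
5. Play $P$ with any $k$ arms of $U$ for $\lceil C\Lambda K^2/\Delta^2\rceil$ rounds. Let $\hat V_P$ be the average total outcome of $P$.
6. Return $\hat V_P+\min_z\big[kz+\sum_{i\in U}Z_i(z)\big]$, where $z$ ranges over $\{b,b+s_J,\dots,b+s\}$.

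---

Refine is a standard accept and reject step, as in [8]. Value adapts multilevel Monte Carlo [14] and precision sampling [4]. The algorithm runs in polynomial time.

**Theorem 3.** *Let $d\ge K^2$.*

*(1) SVE has regret $\tilde O\big(K^{1/4}\sqrt{mT}+\sqrt{dKT}\big)$.*

*(2) If $M\ge2$, $K\ge C\log m$ and $T\ge16m$, then $\mathrm{Reg}^*(T)\ge cK^{1/4}\sqrt{mT}/\log m$.*

*If in addition $M\ge\sqrt K$, the minimax regret is therefore $\tilde\Theta(K^{1/4}\sqrt{mT})$.*

**Remark 5 (Comparing with [28]).** The bound of [28] is $\tilde O(\sqrt{(\bar\gamma+m)T})$. When all means are equal, $\sqrt{\bar\gamma}$ is the infimum of $\mathbb E\max_S\sum_{i\in S}g_i/\sqrt{x_i}$ over $x\in\mathrm{conv}\,\mathcal S$. For any such $x$, some group has $d/2$ arms with $x_i\le2K/m$, so $\bar\gamma=\Omega(mK)$. Hence this width does not characterize the minimax regret of semi-bandits.

*Proof ideas.* Finding a $\Delta$-optimal action in a group takes accuracy $\Delta/K$ on all its arms. For the value, accuracy $\Delta/\sqrt K$ on all arms suffices, together with finer measurements of shrinking random subsets. This takes $\tilde O(d/\Delta^2)$ rounds and costs regret $\tilde O(d\sqrt K/\Delta)$. For the lower bound, every group hides $\Theta(K)$ good arms and one group has about $\sqrt K$ more. See Appendix C. ∎

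## 5 Applications

The following action sets are not given as unions of groups, but they admit splits of nearly the largest possible width.

**Theorem 4.** *Let the base arms be the edges of a graph, and let $T\ge(2m)^C$. Up to factors $m^{o(1)}\,\mathrm{polylog}\,T$:*

*(1) For monotone paths from $(0,0)$ to $(n,n)$ in the square grid, with $n\ge4$, the minimax regret is $\sqrt{mKT}$ for the linear reward and $\sqrt{mT}$ for the conjunctive cascading reward.*

*(2) For $k$-cliques in the complete graph on $n\ge4k^2$ vertices, with $k\ge3$ and $K=\binom k2$, the minimax regret is $K^{1/4}\sqrt{mT}$ for the linear reward.*

On the grid, independence thus gives no polynomial improvement over the bounds that hold for arbitrary correlation. In particular, the BCUCB-T algorithm of [22] is nearly minimax optimal for cascading routing there.

*Proof ideas.* The grid splits into parallel corridors. The complete graph splits along lines whose slopes contain no three-term progression, following Ruzsa and Szemerédi [25]. See Appendix D. ∎

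In these two examples the groups contain large product subfamilies, so scalar moment matching could also supply the priors. Theorem 1 is what makes Theorem 2 valid for all families.

## 6 Conclusion and Future Direction

With equal sampling of all coordinates, estimating the optimal value is as hard as optimizing for every 0/1 family, up to a subpolynomial factor. This forces the batch-size dependent term in the regret on the action sets above. A learner that can concentrate its observations may avoid part of that term.

Two questions remain open. We do not know whether $Q(d)$ can be made polylogarithmic. We also have no formula for the minimax regret of every action set under semi-bandit feedback. Theorem 3 shows that such a formula must account for subsampling.

# Appendix

Appendices A, B, C and D prove Theorems 1, 2, 3 and 4, respectively.

## A Optimal Value Estimation (Proofs Related to Theorem 1)

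Both Theorem 1 and Theorem 2 rest on the following statement.

**Proposition 1 (Hard pair of priors).** *Let $\mathcal A\subseteq\{0,1\}^d$ contain a nonzero vector, and let $\delta=w(\mathcal A)/Q(d)$. There are finitely supported priors $\Pi^-,\Pi^+$ on $[-\sqrt d,\sqrt d]^d$, a coordinate $i^*$ and a number $v\ge0$ such that:*

*(a) the laws of $\theta+g$ under the two priors are within total variation distance $1/8$;*

*(b) $V(\theta)\le v$ on the support of $\Pi^-$;*

*(c) for each $\theta$ in the support of $\Pi^+$, some $a\in\mathcal A$ with $a_{i^*}=1$ has $\langle a,\theta\rangle\ge v+\delta$.*

### A.1 A Poincaré Inequality on Every Code

The link between the Hessian of an entropy difference and maximal correlation is from [3]. The variance decomposition below is standard in the study of mixing times; see [11].

**Lemma 1.** *Let $\mathcal C\subseteq\{0,1\}^d$ have pairwise Hamming distances in $[r,4r]$, and suppose $h=\log|\mathcal C|\ge3$. Put $\lambda=\sqrt{h/(4r)}$. There is a random element $A$ of $\mathcal C$ such that:*

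*(i) $\sigma^2:=\mathbb E\|A-\mathbb EA\|^2\ge r/8$;*

*(ii) $Y=\lambda A+g$ satisfies $\mathrm{Var}\,f(Y)\le2\,\mathbb E\|\nabla f(Y)\|^2$ for all smooth $f$ of polynomial growth;*

*(iii) $\mathrm{Cov}(A)\preceq\lambda^{-2}I$.*

*Proof.* Choose the law $\nu$ of $A$ to maximize the continuous function $H(A)-2I(A;Y)$ over all distributions on $\mathcal C$. Let $A'$ be an independent copy of $A$.

(i) For any law on $\mathcal C$, comparing with the Gaussian centered at $\lambda\mathbb EA$ gives
$$I(A;Y)\le\tfrac12\lambda^2\,\mathbb E\|A-\mathbb EA\|^2=\tfrac14\lambda^2\,\mathbb E\|A-A'\|^2\le\lambda^2r=h/4 .$$
The uniform law therefore has objective at least $h/2$, and so $H(\nu)\ge h/2$.

If $\rho$ is the largest atom of $\nu$, then $H(\nu)\le\log2+(1-\rho)h$. Hence $\Pr[A\ne A']\ge1-\rho\ge1/4$, and $\sigma^2=\frac12\mathbb E\|A-A'\|^2\ge r/8$.

(ii) Let $\mathbb E\phi(A)=0$ and put $\psi(Y)=\mathbb E[\phi(A)\mid Y]$. For small $|t|$, replace $\nu$ by $(1+t\phi)\nu$. This multiplies the density of $Y$ by $1+t\psi$, and $\psi$ is bounded.

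The mutual information is the differential entropy of $Y$ minus a constant. So the second derivative of the objective at $t=0$ is $-\mathbb E\phi^2+2\mathbb E\psi^2$. By maximality, $\mathbb E\psi^2\le\frac12\mathbb E\phi^2$.

Now let $\mathbb Ef(Y)=0$ and take $\phi=\mathbb E[f(Y)\mid A]$. Then
$$\mathbb E\phi^2=\mathbb E[f\psi]\le\big(\tfrac12\,\mathbb Ef^2\,\mathbb E\phi^2\big)^{1/2},$$
so $\mathbb E\phi^2\le\frac12\mathbb Ef^2$. The Gaussian Poincaré inequality, applied conditionally on $A$, gives
$$\mathbb Ef^2=\mathbb E\,\mathrm{Var}(f\mid A)+\mathbb E\phi^2\le\mathbb E\|\nabla f\|^2+\tfrac12\mathbb Ef^2 .$$

(iii) Applying (ii) to linear functions gives $\lambda^2\mathrm{Cov}(A)+I\preceq2I$. ∎

### A.2 Coefficients with Fixed Power Sums

Chebyshev polynomials are a standard source of matching moments; see for example [16]. Here we also need one coefficient to dominate the others.

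**Lemma 2.** *For every integer $L\ge2$ there are smooth functions $c_0,\dots,c_L$ on $[0,\frac12]$ such that:*

*(i) $p_l:=\sum_jc_j(s)^l$ does not depend on $s$, for $1\le l\le L$;*

*(ii) $1\le c_0\le2$, $\ \sum_{j\ge1}|c_j|\le\frac14$, and $\sum_j\int_0^{1/2}|c_j'(s)|\,ds\le2$;*

*(iii) $c_0(\frac12)-c_0(0)\ge\epsilon:=\frac12(16L)^{-L}$.*

*Proof.* Let $T_L$ be the Chebyshev polynomial of degree $L$, and let $P_s(z)=(z-1)T_L(4Lz)-s$.

At the $L+1$ points $\cos(l\pi/L)/(4L)$, $0\le l\le L$, the first term alternates in sign and has absolute value at least $7/8$. So $P_s$ has a root between any two consecutive points. Call these roots $c_1,\dots,c_L$. Since $P_s(1)\le0<P_s(2)$, there is a further root $c_0\in[1,2]$.

The degree is $L+1$, so all roots are simple. They are smooth in $s$, and they are monotone because $c_j'=1/P_0'(c_j)$ never vanishes. Each stays in its own interval, which proves (ii).

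Only the constant term of $P_s$ varies, so Newton's identities give (i). For (iii), note that $c_0(0)=1$ and $c_0(\frac12)-1=1/\big(2T_L(4Lc_0(\frac12))\big)$. Then use $T_L(x)\le(2x)^L$ for $x\ge1$. ∎

### A.3 Moment Matching without Product Structure

Let $A_0,\dots,A_L$ be independent copies of the vector $A$ of Lemma 1. Define
$$\eta=\frac{(10\sqrt d)^{-1/(L+1)}}{4\sqrt{L+1}},\qquad \theta_s=\eta\lambda\sum_{j=0}^Lc_j(s)\big(A_j-\tfrac12\mathbf 1\big).\tag{1}$$

The next proof uses a cumulant expansion in the style of [6]. We bound its remainder by iterating the Poincaré inequality, a device used for concentration in [1] and for clustering in [21].

**Lemma 3.** *The laws of $\theta_0+g$ and $\theta_{1/2}+g$ are within total variation distance $1/10$.*

*Proof.* Let $Y=\lambda(A-\mathbb EA)+g$, let $Y_0,\dots,Y_L$ be independent copies of $Y$, and put $X_s=\eta\sum_jc_j(s)Y_j$.

Since $p_2\le5$, the number $\tau^2=1-\eta^2p_2$ is at least $1/2$. Because $p_1$ and $p_2$ are constant, $\theta_s+g$ has the law of $X_s+\tau g$ shifted by a vector that does not depend on $s$.

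Fix a Borel set $E$ and let $F(x)=\Pr[x+\tau g\in E]$. It suffices to show $|\mathbb EF(X_{1/2})-\mathbb EF(X_0)|\le1/10$. Norms of derivative tensors below are Hilbert–Schmidt norms.

*Step 1: derivatives of $F$.* The function $u\mapsto\mathbb I\{x+\tau u\in E\}$ has orthonormal Hermite coefficients $\tau^{|\alpha|}\partial^\alpha F(x)/\sqrt{\alpha!}$. Parseval's identity gives
$$\|\nabla^lF(x)\|^2=\sum_{|\alpha|=l}\frac{l!}{\alpha!}\big(\partial^\alpha F(x)\big)^2\le l!\,\tau^{-2l}\le(2l)^l.\tag{2}$$

*Step 2: an expansion.* On polynomials of degree less than $L$, consider the linear map $q\mapsto(\mathbb E\,\partial^\alpha q(Y))_{|\alpha|<L}$. It is injective, because for a monomial $y^\alpha$ of top degree in $q$, the derivative $\partial^\alpha q$ is a nonzero constant. The dimensions agree, so it is bijective.

Let $G$ be smooth with bounded derivatives. Let $q_G$ be the polynomial of degree less than $L$ with $\mathbb E\,\partial^\alpha q_G(Y)=\mathbb E\,\partial^\alpha G(Y)$ for all $|\alpha|<L$. Every derivative of $G-q_G$ of order less than $L$ has mean zero. Applying Lemma 1(ii) $L$ times gives
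$$\mathbb E(G-q_G)^2(Y)\le2^L\,\mathbb E\|\nabla^LG(Y)\|^2 .$$

The $i$-th coordinate $Y(i)$ has second moment at most 2, and $\mathbb E[Y(i)q_G(Y)]$ is linear in the numbers $\mathbb E\,\partial^\alpha G(Y)$. By the Cauchy–Schwarz inequality, there are constants $t_{i,\alpha}$, depending only on $L$ and the law of $Y$, such that
$$\Big|\mathbb E[Y(i)G(Y)]-\sum_{|\alpha|<L}t_{i,\alpha}\,\mathbb E\,\partial^\alpha G(Y)\Big|\le2^{(L+1)/2}\big(\mathbb E\|\nabla^LG(Y)\|^2\big)^{1/2}.\tag{3}$$

*Step 3: cancellation.* Fix $s$ and $j$. Condition on $(Y_l)_{l\ne j}$ and apply (3) to $G(y)=\partial_iF\big(\eta c_jy+\eta\sum_{l\ne j}c_lY_l\big)$. Averaging and summing over $i$ gives
$$\mathbb E\langle Y_j,\nabla F(X_s)\rangle=\Psi_s(c_j)+e_j,\qquad \Psi_s(z)=\sum_i\sum_{|\alpha|<L}(\eta z)^{|\alpha|}\,t_{i,\alpha}\,\mathbb E\,\partial^\alpha\partial_iF(X_s).$$
The polynomial $\Psi_s$ has degree less than $L$, and it is the same for every $j$.

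By $|c_j|\le2$, the Cauchy–Schwarz inequality over $i$, and (2),
$$\eta|e_j|\le\eta\,2^{(L+1)/2}(2\eta)^L\sqrt d\,(2L+2)^{(L+1)/2}=\tfrac12\sqrt d\,\big(4\eta\sqrt{L+1}\big)^{L+1}=\tfrac1{20}.$$

Differentiating Lemma 2(i) gives $\sum_jc_j'c_j^l=0$ for $0\le l<L$. Hence $\sum_jc_j'\Psi_s(c_j)=0$, and
$$\Big|\frac{d}{ds}\mathbb EF(X_s)\Big|=\Big|\eta\sum_jc_j'e_j\Big|\le\frac1{20}\sum_j|c_j'| .$$
Integrating and using Lemma 2(ii) completes the proof. ∎

### A.4 Proof of Proposition 1

Put $\ell=\log(16d)$ and $L=2+\lfloor\sqrt{\ell/\log\ell}\rfloor$. Then
$$\log\frac{\ell^2}{\eta\epsilon}=O\big(L\log L+\ell/L+\log\ell\big)=O\big(\sqrt{\ell\log\ell}\big).$$
So it suffices to obtain a gap of at least $c\,\eta\epsilon\,w(\mathcal A)/\ell^2$.

Let $\kappa$ be the largest number of ones in a vector of $\mathcal A$. Let $P(r)$ be the largest size of a subset of $\mathcal A\cup\{0\}$ with pairwise Hamming distances at least $r$. Choose $r\in[d]$ to maximize $r\log P(r)$, and call the maximum $\Omega^2$. Dudley's inequality [26, Section 8.1] gives
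$$w(\mathcal A)\le C\int_0^{\sqrt d}\sqrt{\log P(\lceil u^2\rceil)}\,du\le C\Omega\ell .$$
Let $C_0$ be a large constant.

**Case 1: $\Omega\le C_0\ell\sqrt\kappa/\epsilon$.** Take $a\in\mathcal A$ with $\kappa$ ones, a coordinate $i^*$ with $a_{i^*}=1$, and $v=0$. Let the two priors be the point masses at $0$ and at $a/(4\sqrt\kappa)$. Pinsker's inequality gives (a). The gap is $\sqrt\kappa/4\ge c\,\epsilon\,w(\mathcal A)/\ell^2$.

**Case 2: $\Omega>C_0\ell\sqrt\kappa/\epsilon$.**

*The code.* By the choice of $r$, we have $P(2r)\le P(r)^{1/2}$. The balls of radius $2r$ around a maximal $2r$-separated set cover $\mathcal A\cup\{0\}$. So one of them contains at least $P(r)^{1/2}$ points of a largest $r$-separated set. These points have pairwise distances in $[r,4r]$.

Discard the zero vector and classify the remaining points by their number of ones and their first nonzero coordinate. Let $\mathcal C\subseteq\mathcal A$ be a largest class. Its vectors have the same number $k\le\kappa$ of ones and share a one at some coordinate $i^*$. Also $|\mathcal C|\ge(P(r)^{1/2}-1)/d^2$.

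Since $r\le2\kappa$, we have $\log P(r)=\Omega^2/r\ge C_0^2\ell^2/2$. Hence $h=\log|\mathcal C|\ge\frac14\log P(r)\ge3$. Lemma 1 applies and gives
$$\lambda\sigma^2\ge\sqrt{rh}/16\ge\Omega/32 .$$

*The values.* Define $\theta_s$ by (1). Since $h\le d$, we have $\|\theta_s\|_\infty\le\sqrt d$. By Lemma 2(ii), $\theta_s$ is positive on the ones of $A_0$ and negative elsewhere. Therefore
$$V(\theta_s)=\langle A_0,\theta_s\rangle=\eta\lambda\Big(c_0k+\sum_{j\ge1}c_j\langle A_0,A_j\rangle-\frac{p_1k}2\Big).$$

For $j\ge1$ we have $\mathbb E\langle A_0,A_j\rangle=\|\mathbb EA\|^2=k-\sigma^2$. Thus
$$\mathbb EV(\theta_s)=\eta\lambda\big(c_0(s)\sigma^2+p_1(k/2-\sigma^2)\big),$$
and
$$\Gamma:=\mathbb EV(\theta_{1/2})-\mathbb EV(\theta_0)\ge\eta\epsilon\,\Omega/32\ge30\,\eta\sqrt\kappa .$$

Conditioning on $A_0$ and using Lemma 1(iii) gives $\mathrm{Var}\langle A_0,A_j\rangle\le2k/\lambda^2$. So $V(\theta_s)$ has standard deviation at most $\eta\sqrt\kappa$. By Chebyshev's inequality, it lies within $\Gamma/3$ of its mean with probability at least $99/100$.

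Let $\Pi^-$ and $\Pi^+$ be the laws of $\theta_0$ and $\theta_{1/2}$, each conditioned on this event. Let $v=\mathbb EV(\theta_0)+\Gamma/3$. Lemma 3 bounds the distance in (a) by $\frac1{10}+\frac2{100}<\frac18$. Parts (b) and (c) hold with $a=A_0$ and gap $\Gamma/3\ge c\,\eta\epsilon\,w(\mathcal A)/\ell$. ∎

### A.5 Proof of Theorem 1

The sample mean is sufficient and has the law of $\theta+g/\sqrt N$. The plug-in estimator has error at most $\max_a|\langle a,g\rangle|/\sqrt N$, whose expectation is at most $2w(\mathcal A)/\sqrt N$.

For the lower bound we may assume $\mathcal A\ne\{0\}$. Scale the priors of Proposition 1 by $N^{-1/2}$, and test between them by comparing $\hat V$ with $(v+\delta/2)/\sqrt N$. Under one of the priors, this test errs with probability at least $7/16$. When it errs, $|\hat V-V(\theta)|\ge\delta/(2\sqrt N)$. The risk is therefore at least $\delta/(5\sqrt N)$. ∎

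## B Regret under a Split (Proofs Related to Theorem 2)

### B.1 Lower Bound

Let $q=1$ for the linear reward and $q=1/K$ for the cascading rewards. Number the groups so that $\mathcal A_M$ has the smallest width.

For $j<M$, let $\Pi_j^\pm$, $i_j^*$ and $v_j$ be given by Proposition 1 for $\mathcal A_j$. Put
$$\delta_j=\frac{w(\mathcal A_j)}{Q(d)},\qquad \Delta^2=\frac{\sum_{j<M}\delta_j^2}{qT},\qquad n_j=\frac{\delta_j^2}{\Delta^2},\qquad t_j=\frac{n_j}{2q},\qquad u=\max_{j<M}\frac{v_j}{\sqrt{n_j}} .$$
Then $\sum_{j<M}t_j=T/2$ and $\sum_{j<M}\delta_j^2\ge W^2/(2Q(d)^2)$.

**The instances.** Under the law $\mathbb P_0$, define $\theta\in\mathbb R^m$ as follows.

- For each $j<M$, draw $\theta^{(j)}\sim\Pi_j^-$ independently. On $B_j$, set $\theta=\theta^{(j)}/\sqrt{n_j}+(u-v_j/\sqrt{n_j})\,e_{i_j^*}$.
- Choose an arm of $B_M$ that lies in an action avoiding $Z$, and give it $\theta_i=u+\Delta/2$.
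- Set all other coordinates to zero.

The law $\mathbb P_j$ is the same, except that $\theta^{(j)}\sim\Pi_j^+$.

Let $z_i=\Phi(\theta_i)$ for $i\notin Z$, where $\Phi$ is the normal distribution function, and let $z_i=0$ for $i\in Z$. The means are $\mu_i=qz_i$ for the linear and disjunctive rewards, and $\mu_i=1-q+qz_i$ for the conjunctive reward.

**Gaps.** Each $\delta_j$ lies between $(2m)^{-O(1)}$ and $m$, and $v_j\le d^{3/2}$. Hence $\|\theta\|_\infty\le(2m)^{O(1)}\Delta$ and $\Delta^2\le(2m)^{O(1)}/T$.

For an action avoiding $Z$, Taylor's theorem gives
$$r(S;\mu)=r_0+\beta\langle S,\theta\rangle+O(K^2\|\theta\|_\infty^2).$$
Here $r_0$ and $\beta$ do not depend on $S$, because all actions have size $K$. Also $\beta\ge q/(2\sqrt{2\pi})$, since $(1-\frac1{2K})^{K-1}\ge\frac12$. By the same inequality, an action meeting $Z$ has reward at most $r_0-q/4+O(K\|\theta\|_\infty)$.

For $T\ge(2m)^C$, this has two consequences. An action meeting $Z$ has gap at least $M\beta\Delta$. Among the other actions, a deficit of $\Delta/2$ in the score $\langle S,\theta\rangle$ gives a gap of at least $\beta\Delta/4$.

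Let $N_j$ count the rounds in which $S_t$ meets $B_j$. Under $\mathbb P_0$, an action that avoids $Z$ and meets a group $j<M$ has score at most $u$, while the best score is $u+\Delta/2$. Under $\mathbb P_j$, the best score is at least $u+\Delta$, while actions that avoid $Z$ and $B_j$ score at most $u+\Delta/2$. The expected regrets thus satisfy
$$\mathrm{Reg}_0\ge\frac{\beta\Delta}4\sum_{j<M}\mathbb E_0N_j,\qquad \mathrm{Reg}_j\ge\frac{\beta\Delta}4\,\mathbb E_j[T-N_j].\tag{4}$$

**Indistinguishability.** Give each arm $i\in B_j$ a stack of independent $\mathcal N(\theta_i,1)$ variables. On each visit to $B_j$, every arm of the group tosses a coin with heads probability $q$. On heads, its outcome is the indicator that the next variable in its stack is positive. On tails, its outcome is 1 in the conjunctive case and 0 in the disjunctive case. This generates the correct outcomes.

The event $\{N_j>t_j\}$ depends on $\theta^{(j)}$ only through the first $\lfloor t_j\rfloor$ visits. By a Chernoff bound, these visits use more than $n_j$ variables of some stack with probability at most $de^{-n_j/6}$. This is at most $1/8$, since $n_j\ge T/(2m)^{O(1)}$.

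By sufficiency of the sample mean and Proposition 1(a), the joint laws of the first $\lfloor n_j\rfloor$ variables of these stacks under $\mathbb P_0$ and $\mathbb P_j$ are within distance $1/8$. Therefore
$$|\mathbb P_0(N_j>t_j)-\mathbb P_j(N_j>t_j)|\le1/4 .$$

**Conclusion.** If $\mathbb P_0(N_j>t_j)\ge1/2$ for all $j<M$, then (4) gives $\mathrm{Reg}_0\ge\beta\Delta T/16$. Otherwise some $j$ has $\mathbb P_j(N_j\le T/2)\ge1/4$, and $\mathrm{Reg}_j\ge\beta\Delta T/32$. Finally, $\beta\Delta T\ge cW\sqrt{qT}/Q(d)$. ∎

### B.2 Upper Bound

We use Talagrand's comparison inequality [26, Section 8.6] in the following form. Let $\xi$ have independent, centered, $O(1)$-sub-Gaussian coordinates. Then, with probability at least $1-2e^{-x^2}$,
$$\max_{a\in\mathcal A_j}|\langle a,\xi\rangle|\le C\big(w(\mathcal A_j)+x\sqrt K\big).$$

Put $b_j=Cw(\mathcal A_j)\sqrt{\log(mT)}$, and note that $w(\mathcal A_j)\ge\sqrt{K/(2\pi)}$. With probability at least $1-1/T$, for all $j$ and all $N\le T$, the first $N$ visits to group $j$ estimate every action in it within $b_j/\sqrt N$.

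Visit each group once. Afterwards play the action that maximizes its empirical reward plus $b_j/\sqrt{N_j}$, where $N_j$ is the current number of visits to its group. Each such round has gap at most $2b_j/\sqrt{N_j}$. Summing over the rounds and applying the Cauchy–Schwarz inequality bounds the regret by
$$4\Big(T\sum_jb_j^2\Big)^{1/2}+(M+1)K .$$
Since $MK\le m$ and $T\ge(2m)^C$, the first term dominates. ∎

## C Large Groups (Proofs Related to Theorem 3)

### C.1 Regret of SVE

The *internal regret* of a round is its gap to the best action of the same group. For the analysis, we draw in advance the outcomes that each measurement would use, including those of arms that are not selected. Then $y_{i,l}$ is defined for all $i\in U$ and is independent of the variables $u_i$.

We use polynomially many concentration events in $mT$. For suitable constants, they all hold with probability at least $1-1/(KT)$. We assume that they hold. In particular, every measurement meets its stated accuracy.

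**Refine.** We maintain two invariants: the means in $U$ lie in $[b,b+s]$, and $P$ together with the best $k$ arms of $U$ is optimal in the group.

Let $\tau$ be the $k$-th largest mean in $U$, so that $|\hat\tau-\tau|\le s/16$. Accepted arms have mean above $\tau$, and dropped arms have mean below $\tau$. The remaining means lie within $3s/16$ of $\hat\tau$. So both invariants are preserved, and $1\le k\le|U|$ always holds.

A call lasts $O(\Lambda d/(ks^2))$ rounds, each with internal regret at most $ks$. Its total internal regret is therefore $O(\Lambda d/s)$.

**Lemma 4.** *In each call made by the main loop, Value$(\Delta)$ has error $O(\Lambda^2\Delta)$, lasts $\tilde O(d/\Delta^2)$ rounds, and has internal regret $\tilde O(d\sqrt K/\Delta)$.*

*Proof.* **Cost.** Step 1 makes $O(\Lambda)$ calls to Refine, each with $ks^2>\Delta^2$. These calls meet the stated bounds.

After step 1 we have $ks^2\le\Delta^2$. So $1\ge f_1\ge f_2\ge\cdots$ and $2^J\le2\sqrt K$. Each later round has internal regret at most $ks\le\sqrt K\Delta$.

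For $1\le l\le J$ we have $ks_{l-1}>\Delta$, and hence $f_l\ge1/k$. By a Chernoff bound, level $l$ selects $O(\Lambda df_l)$ arms. It lasts
$$O\Big(\Big(\frac{\Lambda df_l}k+1\Big)\frac{\Lambda}{s_l^2}\Big)=O\Big(\frac{\Lambda^2(d+K^2)}{\Delta^2}\Big)$$
rounds. Since $K^2\le d$, steps 3 and 5 also meet the bounds.

**Accuracy.** Hoeffding's inequality gives $|\hat V_P-\sum_{i\in P}\mu_i|\le\Delta$. Let $U^*$ consist of the best $k$ arms of $U$, and put $V_U=\sum_{i\in U^*}\mu_i$.

Condition on the numbers $y_{i,l}$. They are nondecreasing in $l$ and satisfy $\mu_i-s_l\le y_{i,l}\le\mu_i$. For a grid point $z$, it follows that:

- $Z_i(z)\ge0$;
- $Z_i(z)=0$ whenever $\mu_i\le z$;
- $\mathbb EZ_i(z)=(y_{i,J}-z)_+$.

The level-$l$ term of $Z_i(z)$ is at most $s_{l-1}/f_l\le\Delta$, and its variance is at most $s_{l-1}^2/f_l=\Delta^2/k$. Bernstein's inequality at each level gives, for all grid points $z$,
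$$\Big|\sum_{i\in U^*}\big(Z_i(z)-(y_{i,J}-z)_+\big)\Big|=O(\Lambda^2\Delta).$$

Dropping the arms outside $U^*$, we see that every grid point satisfies
$$kz+\sum_{i\in U}Z_i(z)\ge V_U-ks_J-O(\Lambda^2\Delta).$$
At the smallest grid point $z\ge\min_{i\in U^*}\mu_i$, the arms outside $U^*$ contribute zero. There the left side is at most $V_U+ks_J+O(\Lambda^2\Delta)$. Since $ks_J\le\Delta$, the lemma follows. ∎

By Lemma 4, the estimates in phase $\varepsilon$ have error at most $\varepsilon$. So an optimal group always survives, and all survivors of that phase are within $4\varepsilon$ of optimal. The groups played during phase $\varepsilon$ are thus within $8\varepsilon$ of optimal.

Phase $\varepsilon$ therefore has regret $\tilde O(m\sqrt K/\varepsilon)$, and all phases together cost $\tilde O(m\sqrt K/\varepsilon_0)$. The final group is within $8\varepsilon_0$ of optimal. This also holds if the loop is empty, since then $K<\varepsilon_0$.

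For any $x>0$, the final calls to Refine with $s\ge x$ have internal regret $O(\Lambda d/x)$ in total, and the remaining calls have at most $KTx$. Take $x=\sqrt{\Lambda d/(KT)}$. The total regret is
$$\tilde O\big(m\sqrt K/\varepsilon_0+T\varepsilon_0+\sqrt{dKT}\big)=\tilde O\big(K^{1/4}\sqrt{mT}+\sqrt{dKT}\big).\qquad∎$$

### C.2 Lower Bound

Choose a large constant $C_1$, then a small constant $c_1$, and then the constant $C$ of the theorem large enough. Put
$$p=\frac K{4d},\qquad \xi=C_1\sqrt{\frac{\log m}K},\qquad s^2=\frac m{T\sqrt K},\qquad \zeta=\frac{c_1}{\log m},\qquad t_0=\Big\lfloor\frac{\zeta d}{Ks^2}\Big\rfloor .$$
The assumptions give $\xi\le1$, $s\le1/4$ and $1\le t_0\le T/2$.

**The instances.** A *good* arm has mean $\frac12+s$, and a *bad* arm has mean $\frac12$. Under $\mathbb P_0$, each arm is good independently with probability $p$. Under $\mathbb P_j$, this probability is $(1+\xi)p$ in group $j$.

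Let $\mathcal E$ be the event that, in every group, the number of good arms is within $\xi K/16$ of its expectation. By Chernoff bounds, $\mathcal E$ has probability at least $0.99$ under each law. On $\mathcal E$, every group has between $3K/16$ and $K$ good arms. Under $\mathbb P_j$ and on $\mathcal E$, every action outside group $j$ has gap at least $s\xi K/8$.

**Few good arms are found.** Fix $j$, and let $N_j$ be the number of visits to group $j$. Work under $\mathbb P_0$, and stop the experiment at round $T$ or when visit $t_0+1$ is requested.

For an arm $i$ of this group, let $n_i$ count its observations, and let $R_i$ be their likelihood ratio of good to bad. Call the arm *exposed* once $R_i\ge2$. At that moment $R_i\le3$.

Given that $i$ is bad, $R_i$ is a martingale, and each observation increases $-\log R_i$ by at most $3s^2$ in expectation. The quantity $R_i-1-\log R_i$ is nonnegative, and it exceeds $0.3$ at exposure. Optional stopping and a change of measure give
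$$\mathbb P_0(i\text{ exposed}\mid\text{good})\le3\,\mathbb P_0(i\text{ exposed}\mid\text{bad})\le30s^2\,\mathbb E_0[n_i\mid\text{bad}]\le60s^2\,\mathbb E_0n_i .$$

Let $X$ count the good arms that become exposed. Let $X'$ count the plays of good arms that are not yet exposed. An unexposed arm has posterior probability at most $2p$ of being good, and $\sum_in_i\le Kt_0$. Hence
$$\mathbb E_0X\le15\zeta K,\qquad \mathbb E_0X'\le2pKt_0.\tag{5}$$

**Indistinguishability.** Let $\pi_i$ be the final posterior probability, under $\mathbb P_0$, that arm $i$ is good. The priors are product measures, so on the stopped experiment
$$\frac{d\mathbb P_j}{d\mathbb P_0}=\prod_iD_i,\qquad D_i=1+\frac{\xi(\pi_i-p)}{1-p}\ge\frac12,\qquad \mathbb E_0D_i=1,$$
where $i$ ranges over group $j$.

We have $-\log D\le(1-D)+(1-D)^2$ for $D\ge\frac12$, and $\mathbb E_0\pi_i^2=\mathbb E_0[\pi_i\,\mathbb I\{i\text{ good}\}]$. Using also $d\ge K^2$,
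$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\xi^2\sum_i\mathbb E_0\pi_i^2\le4\xi^2\big(\mathbb E_0X+2dp^2\big)\le4\xi^2(15\zeta K+1)\le\frac18 .$$
By Pinsker's inequality, the probabilities of $\{N_j>t_0\}$ under the two laws differ by at most $1/4$.

**Case 1: $\mathbb P_0(N_j>t_0)<1/2$ for some $j$.** Then $\mathbb P_j(\{N_j\le T/2\}\cap\mathcal E)\ge1/5$. The regret under $\mathbb P_j$ is at least $Ts\xi K/80\ge cK^{1/4}\sqrt{mT}$.

**Case 2: $\mathbb P_0(N_j>t_0)\ge1/2$ for every $j$.** Fix $j$. By (5) and Markov's inequality, with probability at least $1/4$ the events $\mathcal E$, $N_j>t_0$, $X\le K/16$ and $X'\le Kt_0/16$ all hold.

On these events, the first $t_0$ visits to group $j$ contain at most $Kt_0/8$ plays of good arms. The best action of the group would make at least $3Kt_0/16$ such plays. Summing over $j$, the regret under $\mathbb P_0$ is at least
$$\frac{MsKt_0}{64}\ge\frac{\zeta m}{128\,s}=\frac{c_1K^{1/4}\sqrt{mT}}{128\log m}.\qquad∎$$

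## D Applications (Proofs Related to Theorem 4)

### D.1 Upper Bounds

For the conjunctive reward, BCUCB-T has regret $\tilde O(\sqrt{mT}+m)$ [22, Theorem 3 and Appendix C.5].

For the linear reward we use the bound $\tilde O(\sqrt{mT\log|\mathcal S|}+mK)$, as in [28]. For completeness, here is the standard argument.

In phases $N=1,2,4,\dots$, choose $x$ in the convex hull of the surviving actions to maximize $\sum_i\log x_i$ over the arms they use. First-order optimality gives $\sum_{i\in S}1/x_i\le m$ for each surviving $S$. Write $x$ as a mixture $\pi$ of at most $m+1$ surviving actions, and play each of them $\lceil N\pi(S)\rceil$ times.

By independence and Hoeffding's inequality, with probability at least $1-1/T$, every phase estimates all surviving actions within $C\sqrt{m\log(|\mathcal S|T)/N}$. Eliminating actions at twice this radius and summing over phases gives the bound.

For grid paths, $\log|\mathcal S|\le K$. For cliques, $\log|\mathcal S|\le k\log n$.

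### D.2 Paths in a Grid

Let $u=\lfloor n/2\rfloor$. For each integer $0\le j\le u/2$, let $B_j$ consist of the edges of the $u$ unit squares with lower-left corners $(2j+t,\ u-2j+t)$, $0\le t<u$.

These chains of squares are vertex-disjoint, and each runs from the line $x+y=u$ to the line $x+y=3u$. Block all other edges between the two lines. A path that avoids the blocked edges traverses exactly one chain, so Condition 2 holds.

Choosing the better side of each square shows that $w(\mathcal A_j)\ge u\sqrt{2/\pi}$. Since $m=2n(n+1)$ and $K=2n$, we get $W^2\ge cmK$. Theorem 2 now gives both lower bounds.

### D.3 Cliques

Choose a prime $p\in[n/(4k),\,n/(2k)]$, so that $p\ge k$. Label $2kp$ of the vertices by triples $(t,y,b)\in[k]\times\mathbb F_p\times\{0,1\}$.

By Behrend's theorem [7], there is a set $D\subseteq\{1,\dots,(p-1)/2\}$ of size at least $pe^{-C\sqrt{\log p}}$ in which $x+z=2y$ implies $x=y=z$. Because of the range of $D$, the same implication holds modulo $p$.

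For each $(\alpha,\beta)\in\mathbb F_p\times D$, form a group from all edges that join $(t,\alpha+\beta t,b)$ to $(t',\alpha+\beta t',b')$ with $t\ne t'$. Two points determine a line, so the groups are disjoint. Block every other edge.

A $k$-clique that avoids the blocked edges has exactly one vertex for each $t$. For its vertices at $t$, $t+1$ and $t+2$, the three pairwise slopes lie in $D$ and form a progression, so they are equal. The clique therefore lies on a single line, and Condition 2 holds.

Within a group, choose the bits $b$ greedily in the order $t=1,\dots,k$. Step $t$ takes the larger of two independent $\mathcal N(0,t-1)$ sums. The width of the group is thus at least $\sum_t\sqrt{(t-1)/\pi}\ge ck^{3/2}$. Hence
$$W^2\ge c\,p^2k^3e^{-C\sqrt{\log p}}\ge m^{1-o(1)}\sqrt K ,$$
and Theorem 2 completes the proof. ∎
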